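\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\wb}{\bar{\mathbf{w}}}
\newcommand{\vb}{\bar{\mathbf{v}}}
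\newcommand{\gb}{\bar{\mathbf{g}}}
\newcommand{\ft}{\tilde{f}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Fnorm}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\DReg}{\textnormal{D-Regret}_T}

\title{Non-stationary Online Learning with Memory\\ via Two Memoryless Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Online Convex Optimization (OCO) with memory in non-stationary environments. \citet{zhao2023} showed that dynamic policy regret $\bigO(\sqrt{\lambda T(1+P_T)}+\lambda P_T)$ is attainable, where $T$ is the horizon, $P_T$ is the unknown path length of the comparators, and $\lambda$ scales with the squared memory length. Their main difficulty is the \emph{switching cost}, which they control by tracking the movement of each layer of an online ensemble. We give a simpler proof that contains no stability analysis. Summation by parts turns the switching cost into a linear loss that is revealed one step late. Two copies of any memoryless learner, playing in turn, therefore pay for it out of their ordinary regret. The resulting algorithm is deterministic, uses one gradient per round, and attains the full bound with no logarithmic factors. The proof is self-contained, and it also yields the dynamic policy regret bound for non-stochastic control of a known system.
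\end{abstract}

\section{Introduction}

In Online Convex Optimization (OCO), a player repeatedly picks a point $\bw_t$ from a convex set $\W\subseteq\R^d$ and then learns the loss of that choice. Many decisions have effects that outlast the round in which they are made. OCO with memory \citep{merhav2002,anava2015} models this by charging $f_t(\bw_{t-m:t})$, a function of the $m+1$ latest decisions. When the environment drifts, a fixed decision is also a weak benchmark. \citet{zhao2023} therefore proposed the \emph{dynamic policy regret}
\[
\DReg(\bv_{1:T})=\sum_{t=1}^T f_t(\bw_{t-m:t})-\sum_{t=1}^T f_t(\bv_{t-m:t}),
\]
where $\bv_1,\dots,\bv_T\in\W$ are arbitrary. Their main result (Theorem~4 there, which sharpens their Theorem~2) is an efficient algorithm that guarantees, for all comparator sequences at once,
\begin{equation}\label{eq:target}
\DReg(\bv_{1:T})\le\bigO\big(\sqrt{\lambda T(1+P_T)}+\lambda P_T\big).
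\end{equation}
Here $P_T=\sum_{t=2}^T\norm{\bv_t-\bv_{t-1}}$ and $\lambda=m^2L$, with $L$ the Lipschitz constant of the losses.

The obstacle to \eqref{eq:target} is the \emph{switching cost} $\lambda\sum_t\norm{\bw_t-\bw_{t-1}}$. To adapt to an unknown $P_T$ one combines learners with many step sizes, and some of them move fast. The proofs known to us all redesign this combination and then estimate how far its parts move.

We show that the memoryless learner can be left untouched. The switching cost is a convex function of the whole trajectory, so it can be linearized like any other loss. Its subgradient with respect to $\bw_t$ is known as soon as $\bw_{t+1}$ has been chosen. If two copies of a learner take turns, each receives this subgradient before it has to act again. The sum of their ordinary regrets then bounds the regret and the switching cost together.

Our contributions are as follows.
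\begin{itemize}
\item We reduce dynamic regret with switching cost to memoryless dynamic regret, using the memoryless learner as a black box. The reduction is one summation by parts.
\item We obtain a short, self-contained proof of \eqref{eq:target} with explicit constants. It concerns a new algorithm, rather than the Lazy Scream algorithm of \citet{zhao2023}, with the same assumptions, feedback and order of running time.
\item We deduce their $\widetilde{\bigO}(\sqrt{T(1+P_T)})$ bound for controlling a known linear system.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:memory} and~\ref{sec:control} treat OCO with memory and control, and Section~\ref{sec:conclusion} concludes. The key decomposition is derived in the main text, and the remaining proofs are in the appendices.

\section{Related Work}\label{sec:related}

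We review three lines of work and then say which ingredients we borrow.

\paragraph{Dynamic Regret.}
\citet{zinkevich2003} bounded the dynamic regret of online gradient descent (OGD) in terms of the path length. \citet{zhang2018} reached the optimal rate $\bigO(\sqrt{T(1+P_T)})$ with Ader, which runs Hedge over OGD learners with geometrically spaced step sizes. Neither result involves memory or switching cost.

\paragraph{OCO with Memory and Switching Cost.}
\citet{merhav2002} handled memory by holding decisions fixed over blocks, and \citet{anava2015} bounded policy regret by ordinary regret plus switching cost. For dynamic regret, \citet{zhao2023} and \citet{zhang2021} add each base-learner's movement to the loss seen by Hedge, and then prove that Hedge and OGD both move slowly. \citet{zhao2023} also use epochs to obtain the $\sqrt\lambda$ dependence. The same surrogate loss underlies the recent work of \citet{zhang2026}, \citet{mhaisen2026} and \citet{jacobsen2026}. Other routes use a movement-aware combiner \citep{zhang2022} or a sum of movement-aware mirror descent learners \citep{qiu2026}. These two give interval and unconstrained guarantees, respectively, at the price of logarithmic factors.

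\paragraph{Delayed Feedback.}
Interleaving copies of a learner to absorb a delay is due to \citet{weinberger2002}; see also \citet{joulani2013}. \citet{mhaisen2024} view memory as delay for separable losses. \citet{abdullah2026} remove separability by crediting each decision with the partial gradients of all losses in which it appears. \citet{qiu2026} reduce delay to switching cost, which is the direction opposite to ours.

\paragraph{More Discussions.}
The closest idea to ours is that of \citet{abdullah2026}: our feedback vector \eqref{eq:feedback} is their credit gradient for a particular loss of memory one. There are two differences. \textbf{(1)}~They linearize $f_t$ itself, which needs convexity in the memory arguments and creates a delay of $m$. In the setting of \eqref{eq:target}, $f_t$ is convex only on the diagonal. We instead linearize the switching-cost upper bound, which is jointly convex and creates a delay of one for every $m$. \textbf{(2)}~They design a delayed two-layer algorithm, in order to handle constraints and predictions, whereas we use a memoryless learner as it is. Interleaving, epochs and the memoryless bound are all known. Our contribution is the observation that, with this linearization, they give \eqref{eq:target} with no stability argument.

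\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem Setup.}
In round $t=1,\dots,T$ the player chooses $\bw_t\in\W$ and incurs $f_t(\bw_{t-m:t})$. The \emph{unary loss} $\ft_t(\bw)=f_t(\bw,\dots,\bw)$ is convex, and the player observes a (sub)gradient $\bg_t=\nabla\ft_t(\bw_t)$. Sequences are extended backwards by their first term. The convention that charges losses only from round $m+1$ is the special case $f_1=\dots=f_m=0$. Vector norms are Euclidean, and $P(\ba_{1:n})=\sum_{j=2}^n\norm{\ba_j-\ba_{j-1}}$, so that $P_T=P(\bv_{1:T})$. By the triangle inequality, passing to a subsequence cannot increase $P$.

\paragraph{Assumptions.}
We work under the hypotheses of \citet{zhao2023}, with $G,D>0$.

\begin{assumption}[coordinate-wise Lipschitzness]\label{as:lip}
For all $t$ and all arguments in $\W$, we have $|f_t(\ba_{0:m})-f_t(\ba'_{0:m})|\le L\sum_{i=0}^m\norm{\ba_i-\ba'_i}$.
\end{assumption}
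\begin{assumption}[bounded gradient]\label{as:grad}
$\norm{\nabla\ft_t(\bw)}\le G$ for all $t$ and all $\bw\in\W$.
\end{assumption}
\begin{assumption}[bounded domain]\label{as:dom}
$\W$ is nonempty, closed and convex, with diameter at most $D$.
\end{assumption}

\paragraph{From Memory to Switching Cost.}
We recall the argument of \citet{anava2015}. For any sequence $\ba_{1:T}$ in $\W$, the triangle inequality gives $\sum_t\norm{\ba_{t-i}-\ba_t}\le iP(\ba_{1:T})$. Hence, with $\lambda=m^2L$,
\[
\sum_{t=1}^T|f_t(\ba_{t-m:t})-\ft_t(\ba_t)|\le L\sum_{i=1}^m\sum_{t=1}^T\norm{\ba_{t-i}-\ba_t}\le\lambda P(\ba_{1:T}).
\]
Applying this to the decisions and to the comparators, and using convexity of $\ft_t$, we get
\begin{equation}\label{eq:memory}
\DReg(\bv_{1:T})\le S_T(\bv_{1:T})+\lambda P_T,
\qquad
S_T(\bv_{1:T}):=\sum_{t=1}^T\inner{\bg_t}{\bw_t-\bv_t}+\lambda P(\bw_{1:T}).
\end{equation}
The task is thus to bound $S_T$, the linearized dynamic regret with switching cost.

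\section{OCO with Memory}\label{sec:memory}

We start from the case without memory, explain why it does not extend directly, and then give the reduction and the main theorem.

\subsection{A Gentle Start: no memory}

Any proof of the theorem has to cover memoryless losses. That case is the result of \citet{zhang2018}, which we use in the following form.

\begin{lemma}\label{lem:memoryless}
For every integer $n\ge1$ and every $\Gamma>0$ there is a deterministic learner $\A(n,\Gamma)$ with the following guarantee. Suppose it is run for $n'\le n$ steps, and in step $j$ it outputs $\by_j\in\W$ and then receives an arbitrary vector $\bz_j$ with $\norm{\bz_j}\le\Gamma$. Then for all $\bu_1,\dots,\bu_{n'}\in\W$,
\[
\sum_{j=1}^{n'}\inner{\bz_j}{\by_j-\bu_j}\le3\Gamma\sqrt{nD\big(D+2P(\bu_{1:n'})\big)}.
\]
Each step uses $\bigO(\log(2n))$ projections onto $\W$.
\end{lemma}

Appendix~\ref{app:memoryless} gives a complete proof. The rest of the paper uses only the statement, so Ader would serve equally well, up to the constant.

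\subsection{Challenge: a learner that may jump}

Lemma~\ref{lem:memoryless} says nothing about the movement of the learner. In our construction the fastest base-learner can travel a distance of order $D$ in each step, and the mixing weights can change abruptly. So the lemma gives no control of $S_T$ when the learner is fed the true gradients. Earlier work responds by changing the learner. We change the vectors that it is fed.

\subsection{Linearizing the Switching Cost: an odd-even decomposition}

Consider $K$ steps with decisions $\wb_k$, gradients $\gb_k$ and comparators $\vb_k$. For now a step may be read as a round; later it will be an epoch. For $2\le k\le K$, let $\bs_k$ be the unit vector in the direction of $\wb_k-\wb_{k-1}$, or $\mathbf 0$ if the two points coincide. Put $\bs_1=\bs_{K+1}=\mathbf 0$, and define
\begin{equation}\label{eq:feedback}
\bz_k=\gb_k+\lambda(\bs_k-\bs_{k+1}),\qquad k=1,\dots,K.
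\end{equation}

\begin{lemma}\label{lem:key}
For all sequences $\wb_{1:K}$, $\gb_{1:K}$ and $\vb_{1:K}$,
\[
\sum_{k=1}^K\inner{\gb_k}{\wb_k-\vb_k}+\lambda P(\wb_{1:K})
\le\underbrace{\sum_{k\ \mathrm{odd}}\inner{\bz_k}{\wb_k-\vb_k}}_{\textnormal{\texttt{odd-regret}}}
+\underbrace{\sum_{k\ \mathrm{even}}\inner{\bz_k}{\wb_k-\vb_k}}_{\textnormal{\texttt{even-regret}}}
+\lambda P(\vb_{1:K}).
\]
\end{lemma}

\begin{proof}
For any $\ba_{1:K}$, summation by parts gives
\[
\sum_{k=1}^K\inner{\bs_k-\bs_{k+1}}{\ba_k}=\sum_{k=2}^K\inner{\bs_k}{\ba_k-\ba_{k-1}}.
\]
The right side equals $P(\wb_{1:K})$ when $\ba=\wb$, and is at most $P(\vb_{1:K})$ when $\ba=\vb$. Therefore $\sum_k\inner{\bz_k-\gb_k}{\wb_k-\vb_k}\ge\lambda P(\wb_{1:K})-\lambda P(\vb_{1:K})$, which is the claim.
\end{proof}

The vector $\bz_k$ depends on $\wb_{k+1}$, so a single learner could not receive it before making its next decision. It does not depend on $\wb_{k+2}$. We therefore give the odd steps to one copy of the learner and the even steps to another. Each copy then follows the protocol of Lemma~\ref{lem:memoryless} exactly, and the two marked sums are their regrets.

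Taking rounds as steps, we have $\norm{\bz_k}\le G+2\lambda$. Lemmas~\ref{lem:memoryless} and~\ref{lem:key} then give
\[
S_T(\bv_{1:T})\le6(G+2\lambda)\sqrt{TD(D+2P_T)}+\lambda P_T .
\]
Since $P_T\le DT$, this is already $\bigO(\sqrt{T(1+P_T)})$ for fixed $\lambda$.

\subsection{Overall Algorithm with an Optimal Memory Dependence}

The last bound is linear in $\lambda$ because the correction in \eqref{eq:feedback} can be much larger than the gradient. To balance the two, we let a step be an epoch of about $\lambda/G$ rounds. Set
\begin{equation}\label{eq:params}
\Delta=1+\lfloor\lambda/G\rfloor,\qquad K=\lceil T/\Delta\rceil,\qquad n=\lceil K/2\rceil,\qquad\Gamma=3G\Delta,
\end{equation}
and cut the horizon into consecutive epochs $\I_1,\dots,\I_K$ of length $\Delta$, the last possibly shorter. Algorithm~\ref{alg:relay}, which we call Relay, is the complete procedure.

\begin{algorithm}[ht]
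\caption{\textbf{Relay}}\label{alg:relay}
\begin{algorithmic}[1]
\REQUIRE two copies $\A_0,\A_1$ of $\A(n,\Gamma)$, with parameters \eqref{eq:params}; $\bs_1=\mathbf 0$
\FOR{$k=1$ \textbf{to} $K$}
\STATE Obtain $\wb_k$ from $\A_{k\bmod2}$
\STATE If $k\ge2$, compute $\bs_k$ and send $\bz_{k-1}=\gb_{k-1}+\lambda(\bs_{k-1}-\bs_k)$ to the other copy
\STATE Play $\bw_t=\wb_k$ for all $t\in\I_k$, and record $\gb_k=\sum_{t\in\I_k}\bg_t$
\ENDFOR
\STATE Send $\bz_K=\gb_K+\lambda\bs_K$ to $\A_{K\bmod2}$ (needed only in the analysis)
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:grad} and~\ref{as:dom}, for any $\lambda\ge0$, Relay satisfies
\begin{equation}\label{eq:sc}
S_T(\bv_{1:T})\le19\sqrt{G(G+\lambda)\,TD(D+2P_T)}
\end{equation}
for every $\bv_1,\dots,\bv_T\in\W$. If Assumption~\ref{as:lip} also holds and $\lambda=m^2L$, then
\[
\DReg(\bv_{1:T})\le19\sqrt{G(G+\lambda)\,TD(D+2P_T)}+\lambda P_T .
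\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}[strength of the result]
For $m\ge1$, and with $G$, $D$, $L$ treated as constants, the second bound is \eqref{eq:target}. The first is the $\bigO(\sqrt{\lambda T(1+P_T)})$ bound of \citet{zhao2023} for OCO with switching cost. Like Lazy Scream, Relay is deterministic, does not know $P_T$, and uses one gradient per round and $\bigO(\log T)$ projections per epoch. The bounds hold for every realized sequence of losses. The accompanying lower bound (their Theorem~5) is a separate statement, which we neither use nor reprove.
\end{remark}

\begin{remark}[what has been removed]
Both proofs use \eqref{eq:memory}, epochs, and regret bounds for OGD and for an expert algorithm. The earlier proof needs five further steps: a bound on the movement of a mixture, a movement-regularized surrogate loss, a bound on the range of that loss, a stability bound for OGD, and a stability bound for Hedge. Both layers must then be tuned to $\lambda$. Lemma~\ref{lem:key} replaces all of this, and the memoryless learner sees $\lambda$ only through the length and scale of its input.
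\end{remark}

\section{Online Non-stochastic Control}\label{sec:control}

We now apply \eqref{eq:sc} to the control problem of \citet{agarwal2019}.

\subsection{Problem Statement}

A system evolves as $x_{t+1}=Ax_t+Bu_t+w_t$ from $x_1=0$. The matrices $A$ and $B$ are known, and the disturbances $w_t$ are arbitrary, with $w_t=0$ for $t\le0$. The controller sees $x_t$, applies $u_t$, and then observes a convex cost $c_t$ and pays $c_t(x_t,u_t)$. Past disturbances can be recovered from the states. Given a fixed gain $F$, a \emph{disturbance-action} controller with parameter $M_t=(M_t^{[1]},\dots,M_t^{[H]})$ plays
\[
u_t=-Fx_t+\sum_{i=1}^HM_t^{[i]}w_{t-i}.
\]

\begin{assumption}\label{as:control}
We have $\norm{B}_{\mathrm{op}}\le\kappa_B$ and $\norm{w_t}\le W$. Whenever $\norm x,\norm u\le R$, the gradients of $c_t$ in $x$ and in $u$ have norm at most $G_cR$. For some $\gamma\in(0,1)$, the gain satisfies $\norm F_{\mathrm{op}}\le\kappa$ and $\norm{(A-BF)^j}_{\mathrm{op}}\le\kappa^2(1-\gamma)^j$ for all $j\ge0$. Parameters lie in the set $\M=\{M:\norm{M^{[i]}}_{\mathrm{op}}\le\kappa_B\kappa^3(1-\gamma)^i\text{ for all }i\}$.
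\end{assumption}

The conditions on $F$ follow from the $(\kappa,\gamma)$-strong stability assumed by \citet{zhao2023}.

\subsection{Dynamic Policy Regret}

Let $h_t(M)$ be the cost that would be paid in round $t$ had $M$ been used in every round. This function is known after round $t$. We run Relay on $h_1,\dots,h_T$ over $\M$, with the Frobenius norm. As in \citet{kumar2023}, the memory need not be truncated.

\begin{corollary}\label{cor:control}
Under Assumption~\ref{as:control}, and with $G$, $D$, $\lambda$ chosen as in Appendix~\ref{app:control}, this controller has the following guarantee. Let $(x_t^*,u_t^*)$ be the trajectory generated by any $M_1^*,\dots,M_T^*\in\M$ under the same disturbances, and let $P_T=\sum_{t=2}^T\Fnorm{M_t^*-M_{t-1}^*}$. Then
\[
\sum_{t=1}^Tc_t(x_t,u_t)-\sum_{t=1}^Tc_t(x_t^*,u_t^*)\le\bigO\big(\sqrt{HT(1+P_T)}\big).
\]
The hidden constant depends only on $\kappa,\kappa_B,\gamma,W,G_c$ and the dimensions.
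\end{corollary}

Taking $H=\Theta(\log T)$ gives the bound of \citet[Theorem~7]{zhao2023}. We do not treat their extension to unknown systems.

\section{Conclusion}\label{sec:conclusion}

The optimal dynamic policy regret for OCO with memory follows from the memoryless bound by summation by parts and a change of time scale. No part of the learner has to be shown stable. Because the reduction does not look inside the learner, a natural next question is which finer guarantees, such as gradient-dependent bounds, it preserves.

\appendix

\section{Dynamic Regret of Memoryless OCO}\label{app:memoryless}

We use the step sizes of \citet{zhang2018} and the OGD analysis of \citet{zinkevich2003}. In place of Hedge we use weighted regret matching \citep{hart2000}, which has no learning rate, with its standard quadratic potential \citep{cesabianchi2006}.

\begin{proof}[Proof of Lemma~\ref{lem:memoryless}]
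For $i=0,\dots,\lfloor\log_4(2n)\rfloor$, base-learner $i$ starts anywhere in $\W$ and updates
\[
\by_{j+1,i}=\Pi_\W[\by_{j,i}-\eta_i\bz_j],\qquad\eta_i=\frac{2^iD}{\Gamma\sqrt n},
\]
where $\Pi_\W$ is the Euclidean projection. Write $r_{j,i}=\inner{\bz_j}{\by_j-\by_{j,i}}$, $R_{j,i}=\sum_{l\le j}r_{l,i}$ and $[a]_+=\max\{a,0\}$. The output $\by_j$ is the average of the points $\by_{j,i}$ with weights proportional to $4^{-i}[R_{j-1,i}]_+$. If all these weights vanish, it is $\by_{j,0}$. Put $\rho=\sqrt{1+2P(\bu_{1:n'})/D}$.

\paragraph{Bounding Meta-regret.}
The choice of $\by_j$ makes $\sum_i4^{-i}[R_{j-1,i}]_+r_{j,i}=0$. Also $[a+b]_+^2\le([a]_++b)^2$ and $|r_{j,i}|\le\Gamma D$. So the potential $\sum_i4^{-i}[R_{j,i}]_+^2$ starts at zero and grows by at most $\frac43\Gamma^2D^2$ per step. For every $i$, it follows that
\[
R_{n',i}\le\tfrac32\cdot2^i\,\Gamma D\sqrt n .
\]

\paragraph{Bounding Base-regret.}
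Projection is nonexpansive, so
\[
2\eta_i\inner{\bz_j}{\by_{j,i}-\bu_j}\le\norm{\by_{j,i}-\bu_j}^2-\norm{\by_{j+1,i}-\bu_j}^2+\eta_i^2\Gamma^2 .
\]
For $\by\in\W$ we have $\norm{\by-\bu_{j+1}}^2-\norm{\by-\bu_j}^2\le2D\norm{\bu_{j+1}-\bu_j}$. Summing over $j$ gives
\[
\sum_{j=1}^{n'}\inner{\bz_j}{\by_{j,i}-\bu_j}\le\frac{D^2\rho^2}{2\eta_i}+\frac{\eta_i\Gamma^2n}2=\frac{\Gamma D\sqrt n}2\Big(\frac{\rho^2}{2^i}+2^i\Big).
\]

\paragraph{Bounding Overall Regret.}
Since $1\le\rho^2<2n$, some base-learner $i$ has $2^i\le\rho<2^{i+1}$. For this $i$ the two bounds add up to $\Gamma D\sqrt n\,(\rho^2/2^{i+1}+2^{i+1})\le3\rho\,\Gamma D\sqrt n$, as claimed.
\end{proof}

\section{Omitted Details for Section~\ref{sec:memory} (OCO with Memory)}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:memory} it suffices to prove \eqref{eq:sc}. Let $U=\sqrt{G(G+\lambda)TD(D+2P_T)}$. The choice of $\Delta$ ensures
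\[
G(\Delta-1)\le\lambda<G\Delta\le G+\lambda .
\]
If $T\le\Delta$, the player never moves and $S_T\le GDT\le GD\sqrt{\Delta T}\le U$. So assume $T>\Delta$. Then $K\ge2$ and $n\le K-1\le T/\Delta$.

\paragraph{Regret Decomposition.}
Let $\vb_k$ be the first comparator of epoch $\I_k$. For each of the at most $\Delta-1$ later rounds $t\in\I_k$, the distance $\norm{\vb_k-\bv_t}$ is at most the path length inside $\I_k$. Hence
\[
\sum_{k=1}^K\sum_{t\in\I_k}\inner{\bg_t}{\vb_k-\bv_t}\le G(\Delta-1)P_T\le\lambda P_T .
\]
Since $P(\bw_{1:T})=P(\wb_{1:K})$ and $P(\vb_{1:K})\le P_T$, Lemma~\ref{lem:key} gives
\begin{align*}
S_T(\bv_{1:T})&\le\sum_{k=1}^K\inner{\gb_k}{\wb_k-\vb_k}+\lambda P(\wb_{1:K})+\lambda P_T\\
&\le\texttt{odd-regret}+\texttt{even-regret}+2\lambda P_T .
\end{align*}

\paragraph{Applying the Memoryless Bound.}
Each copy acts at most $n$ times and receives vectors with $\norm{\bz_k}\le G\Delta+2\lambda\le\Gamma$. Its comparators form a subsequence of $\bv_{1:T}$. By Lemma~\ref{lem:memoryless}, its regret is at most $9G\Delta\sqrt{(T/\Delta)D(D+2P_T)}\le9U$. Thus
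\begin{equation}\label{eq:almost}
S_T(\bv_{1:T})\le18U+2\lambda P_T .
\end{equation}
Together with \eqref{eq:memory}, this already proves \eqref{eq:target}.

\paragraph{Absorbing the Last Term.}
Apply \eqref{eq:almost} to the constant sequence $\bv_1,\dots,\bv_1$, whose path length is zero. This gives $S_T(\bv_{1:T})\le S_T(\bv_1,\dots,\bv_1)+GDT\le18U+GDT$. Finally, $\min\{2\lambda P_T,GDT\}\le\sqrt{2\lambda P_T\,GDT}\le U$, which yields \eqref{eq:sc}.
\end{proof}

\section{Omitted Details for Section~\ref{sec:control} (Non-stochastic Control)}\label{app:control}

\begin{proof}[Proof of Corollary~\ref{cor:control}]
Below, $C$ denotes constants that depend only on the quantities listed in the statement. Write $a_t(M)=\sum_{i=1}^HM^{[i]}w_{t-i}$. Geometric sums show that $\norm{a_t(M)}\le C$ on $\M$ and that $\M$ has Frobenius diameter at most a constant $D$. By Cauchy--Schwarz, the linear map $a_t$ is $W\sqrt H$-Lipschitz. Any parameters $M_1,\dots,M_T\in\M$ generate
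\[
x_t=\sum_{j=1}^{t-1}(A-BF)^{j-1}\big(Ba_{t-j}(M_{t-j})+w_{t-j}\big),\qquad u_t=-Fx_t+a_t(M_t).
\]
All such states and controls have norm at most $C$, so the costs have gradients of norm at most $C$ on a ball containing them. Writing $\phi_t(M_{1:t})=c_t(x_t,u_t)$, we obtain
\[
|\phi_t(M_{1:t})-\phi_t(M'_{1:t})|\le C\sqrt H\sum_{j=0}^{t-1}(1-\gamma)^j\Fnorm{M_{t-j}-M'_{t-j}} .
\]
The function $h_t(M)=\phi_t(M,\dots,M)$ is $c_t$ composed with a $C\sqrt H$-Lipschitz affine map. It is therefore convex, with gradient norm at most $G:=C\sqrt H$ on $\M$. Using $\sum_t\Fnorm{M_{t-j}-M_t}\le jP(M_{1:T})$ and $\sum_jj(1-\gamma)^j\le\gamma^{-2}$, we get
\[
\sum_{t=1}^T|\phi_t(M_{1:t})-h_t(M_t)|\le\lambda P(M_{1:T}),\qquad\lambda:=C\gamma^{-2}\sqrt H .
\]
Apply this to the controller's parameters and to $M^*_{1:T}$. As in \eqref{eq:memory}, the regret is at most $S_T(M^*_{1:T})+\lambda P_T$. The claim follows from \eqref{eq:sc} and $P_T\le\sqrt{DTP_T}$.
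\end{proof}

\end{document}
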